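\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumitem}
\newcommand{\D}{\mathrm{d}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{alg}{Algorithm}

\begin{document}
\title{On Constructing Flat Outputs of Analytic Two-Input Systems by Ordinary Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flat outputs are defined by nonlinear partial differential equations. This paper shows that, for analytic systems with two inputs, ordinary differential equations suffice to construct one. If such a system has an analytic flat output, then near generic points it has one that results from the system equations by finitely many differentiations, arithmetic operations, substitutions, applications of the implicit function theorem and integrations of ordinary differential equations. The state dimension and the order of the flat output are unrestricted, and neither this order nor the differential difference increases. In particular, the same operations transform every analytic $x$-flat control-affine two-input system, after prolongation and near generic points, into the general triangular form.
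\end{abstract}

\section{Introduction}
A control system
\begin{equation}\label{sys}
 \dot x=f(x,u)
\end{equation}
is flat if its trajectories are parameterized by a \emph{flat output} $y=\varphi(x,u,\ldots,u_{[\nu]})$ and finitely many of its time derivatives \cite{FLMR}. Once $y$ is known, motion planning and tracking become systematic. The general conditions for $y$, however, are partial differential equations (PDEs) for which no method of solution is known, see, e.g., \cite{Lev}.

For special classes, these PDEs have been reduced to the Frobenius theorem, and thus to ordinary differential equations (ODEs). Such classes are the static feedback linearizable systems \cite{JR}, driftless two-input systems \cite{MR,LR}, two-input systems linearizable by one or two prolongations \cite{NR,GKS23}, and certain triangular forms \cite{GKS22}. Systems with four states are studied in \cite{Pom,AP}. By \cite{NRL}, every flat two-input system is linearizable by successive one-fold prolongations, but the inputs to be prolonged are constructed there only when every step gains an involutive distribution.

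For control-affine systems
\begin{equation}\label{aff}
 \dot x=f(x)+g_1(x)u^1+g_2(x)u^2
\end{equation}
that are $x$-flat, i.e., have a flat output $\varphi(x)$, Hartl, Gst\"ottner and Sch\"oberl \cite{HGS} proved that the \emph{general triangular form} (GTF) of \cite{GKS24} is reached after prolonging both inputs. This transformation presupposes a flat output, and their algorithm for finding one does not always succeed, see also \cite{Har}. Thus it has remained open whether ODEs suffice in general.

We answer this question for analytic two-input systems at generic points. The results are as follows:
\begin{enumerate}
\item Apart from an explicit class that is solved directly, the function which specifies the next input to be prolonged satisfies equations that reduce to ODEs.
\item Every flat system has a flat output that is constructible by ODEs. Its order and its differential difference are no larger than those of any given flat output.
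\item For every $x$-flat system \eqref{aff}, a transformation of the prolonged system into the GTF is constructible by ODEs.
\end{enumerate}
These are existence results. They neither bound the order of a flat output nor provide a closed-form flatness test.

The successive prolongation and reduction of a system is taken from \cite{GKS23,NRL} and rests on the ruled manifold criterion \cite{Rou,Slu}. The main new step compares successive reductions along abnormal extremals. Lagrangian subspaces along extremals are familiar from the theory of Jacobi curves \cite{AZ}, and the integration of PDEs with one characteristic by ODEs goes back to Lie, see \cite{Kru}.

Sections~\ref{s2} and \ref{s3} fix the notation and recall properties of flat outputs. Section~\ref{s4} states the first result and Section~\ref{s5} the other two. Section~\ref{s6} contains examples. The longer proofs are collected in the appendices.

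\section{Notation and Terminology}\label{s2}
We assume $\dim x=n$ and $\dim u=\operatorname{rank}\partial_uf=2$. All systems and flat outputs are real analytic. We argue locally and pass to smaller open sets whenever needed.

The $k$-th time derivative of $h$ is $h_{[k]}$. For $R=(r_1,r_2)$ we write $y_{[R]}=(y^1_{[r_1]},y^2_{[r_2]})$, and $y_{[0,R]}$ collects all derivatives up to these orders. The Lie derivative of $h$ along $v$ is written $vh$. For \eqref{aff} we put
\begin{gather*}
 G=\Span{g_1,g_2},\qquad g_3=[g_2,g_1],\\
 G^{(1)}=G+\Span{g_3},\qquad W=G^{(1)}+[f,G],
\end{gather*}
and define on $G$ the linear map
\[
 \beta(v)=[v,f]\bmod G^{(1)}.
\]
The field generated over $\mathbb R$ by $x$, the components of $f,g_1,g_2$ and all their partial derivatives is denoted by $\F$. Adjoining a function $\lambda$ gives $\F(\lambda)$, and adjoining all its derivatives as well gives $\F\langle\lambda\rangle$.

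To \emph{prolong} a new input $v(x,u)$ means to add $v$ to the state and to use $\dot v$ as an input. A \emph{total prolongation} prolongs both inputs. The image of $u\mapsto f(x,u)$ is the \emph{velocity surface} at $x$. Static feedback linearizable is abbreviated as SFL.

\begin{defn}
A function is \emph{constructible} if it is obtained from constants, coordinates and the right-hand side of the system by finitely many of the following operations: arithmetic, composition, partial differentiation, applying the implicit function theorem, and taking the local flow of a vector field.
\end{defn}

First integrals of a constructible involutive distribution can be chosen constructible. Hence the same holds for linearizing outputs of SFL systems.

\section{Differential Flatness}\label{s3}
\begin{defn}
A pair $y=\varphi(x,u,\ldots,u_{[\nu]})$ is a flat output of \eqref{sys} if locally
\[
 x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}).
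\]
With $R$ minimal, its \emph{differential difference} is $d(y)=r_1+r_2-n$.
\end{defn}

The time derivatives of $y$ are independent, $d(y)\ge0$, and $d(y)=0$ means that $y$ is a linearizing output \cite{GKS23}. Flat systems are strongly accessible. For \eqref{aff}, this means that no proper involutive distribution containing $G$ is invariant under $f$.

We measure the order of a nonconstant function $h$ by its \emph{level} $\ell(h)$: for large $k$, the highest input derivative in $h_{[k]}$ is $u_{[k+\ell(h)-1]}$. Put $\ell(y)=\max_j\ell(y^j)$. Thus $y$ depends only on $x$ if and only if $\ell(y)\le0$, and only on $(x,u)$ if and only if $\ell(y)\le1$. A total prolongation preserves $d$ and lowers all levels by one. Prolonging one input lowers a level by at most one. The next lemma is essentially known \cite{Rou,Slu,GKS23}.

\begin{lem}\label{l1}
Let $d(y)\ge1$. The columns of $\partial_{y_{[R]}}F_u$ are nonzero and span a line, called the \emph{direction} of $y$. Its image under $\partial_uf$ is the direction of a straight line through $\dot x$ in the velocity surface. If $\partial_uv$ annihilates the direction, prolonging $v$ lowers $d(y)$ and $\ell(y)$ by one. Otherwise it raises $d(y)$ by one.
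\end{lem}
\begin{IEEEproof}
The columns are nonzero since $R$ is minimal. Suppose that they are independent. Then no function of $y_{[0,R-1]}$ contains a highest input derivative $u_{[i]}$, as differentiation with respect to $y_{[R+i]}$ shows. This gives $d=0$. The straight line arises because $\dot x$ is affine in $y_{[R]}$, while $x$ does not depend on $y_{[R]}$.

Prolonging $v$ raises $n$ by one. It leaves $R$ unchanged in the first case and replaces it by $R+1$ in the second. Finally, let $u_{[i]}$ be the highest input derivative in $y^1_{[k]}$. Differentiation with respect to $y^2_{[r_2+i]}$ shows that $\partial_{u_{[i]}}y^1_{[k]}$ annihilates the direction. In the first case, $u_{[i]}$ therefore enters only through $v_{[i]}$, so the level drops. The same holds for $y^2$.
\end{IEEEproof}

\section{Slopes of Flat Outputs}\label{s4}
A surface other than a plane contains at most two lines through a generic point. Hence the direction is hard to find only for control-affine systems. In this section we consider \eqref{aff} with $G$ non-involutive. After permuting the inputs if necessary, the direction of $y$ is represented by
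\[
 \xi=g_2+\lambda g_1.
\]
We call $\lambda$ the \emph{slope} of $y$. Suppose that it depends on $x$ only. In coordinates $(q,s)$ with $\xi=\partial_s$, and with $w=u^1-\lambda u^2$, the $q$-components of \eqref{aff} read
\begin{equation}\label{red}
 \dot q=f(q,s)+g_1(q,s)w.
\end{equation}
This system with $n-1$ states and inputs $(s,w)$ is the \emph{reduction along $\xi$}. Its velocity surfaces are planes if and only if
\begin{equation}\label{plane}
 [\xi,f]\in G^{(1)},\qquad [\xi,g_3]\in G^{(1)}.
\end{equation}

\begin{lem}\label{l2}
If the slope of $y$ depends on $x$ only, the reduction along $\xi$ lowers $d(y)$ by one and preserves $\ell(y)$. Its velocity surfaces are planes or smooth quadrics in affine three-spaces.
\end{lem}
\begin{IEEEproof}
The total prolongation of \eqref{red} is the system obtained from \eqref{aff} by prolonging $w$. This gives the first claim. If \eqref{red} is SFL, its velocity surfaces are planes. Otherwise Lemma~\ref{l1} provides a line through each generic point. It is not the line $s=\mathrm{const}$, because prolonging $s$ restores \eqref{aff} and raises $d$. A doubly ruled surface is a plane or a smooth quadric.
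\end{IEEEproof}

\begin{lem}\label{l3}
If $G$ is non-involutive and $n\ge4$, the slope of every flat output depends on $x$ only.
\end{lem}

The proof is given in Appendix~\ref{aA}. We next single out the systems that will be solved directly.

\begin{defn}
A system \eqref{aff} with $G$ non-involutive is \emph{terminal} if $[G,W]\subset W$ and some nonzero $\xi_0\in G$ satisfies \eqref{plane}.
\end{defn}

All systems with $G$ non-involutive and $n=3$ are terminal.

\begin{theorem}\label{t1}
Let \eqref{aff} be analytic and not terminal, with $G$ non-involutive. Let $\lambda$ be the slope of an analytic flat output of any order, and put $K=\F\langle\lambda\rangle$. Then one of the following holds.
\begin{enumerate}[label=\alph*)]
\item $K$ has finite transcendence degree over $\F$.
\item After renumbering the states, there are commuting vector fields $Y_i=\partial_{x^i}+c_i\partial_{x^1}$, $i=2,\ldots,n$, with $c_i\in K$, such that every finite subset of $K$ lies in a subfield that is finitely generated over $\F$ and stable under all $Y_i$.
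\end{enumerate}
\end{theorem}

In case a), $\lambda$ is determined by finitely many constants through a system of total differential equations. In case b), this holds on each leaf of a foliation by hypersurfaces, and only one independent variable remains. Both cases lead to ODEs. We do not know whether b) ever holds without a). The proof occupies Appendix~\ref{aB}.

\section{Construction of Flat Outputs}\label{s5}
\begin{theorem}\label{t2}
Let $y$ be an analytic flat output of an analytic two-input system \eqref{sys}. Near every point of an open dense subset of the domain of $y$, there is a constructible flat output $\hat y$ with
\[
 \ell(\hat y)\le\ell(y),\qquad d(\hat y)\le d(y).
\]
\end{theorem}

In particular, $x$-flat outputs, $(x,u)$-flat outputs and flat outputs of minimal differential difference can be chosen constructible whenever they exist. The proof in Appendix~\ref{aC} shows that a suitable run of the following procedure yields $\hat y$.

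\begin{alg}\label{alg}
Repeatedly apply the first rule that fits.
\begin{enumerate}[label=\Alph*)]
\item If the system is SFL, return a linearizing output.
\item If the velocity surfaces are not planes, prolong an input that is constant on the lines of one of the at most two rulings.
\item Otherwise write the system as \eqref{aff}. If $G$ is involutive, undo a total prolongation.
\item If the system is terminal, reduce along $\xi_0$.
\item Otherwise obtain a slope from the ODEs given by Theorem~\ref{t1} and reduce along it.
\end{enumerate}
\end{alg}

\begin{cor}
Let \eqref{aff} be analytic with an analytic $x$-flat output $y$. Near generic points of the domain of $y$, and after at most $d(y)\le n-2$ total prolongations, the system is transformed into the GTF by constructible state and input transformations.
\end{cor}
\begin{IEEEproof}
Theorem~\ref{t2} gives a constructible $x$-flat output $\hat y$. By \cite[Thm.~2]{HGS}, after at most $d(\hat y)$ total prolongations the system is static feedback equivalent to the GTF with top variables $\hat y$. Coordinates of the GTF are obtained by straightening out a flag of integrable codistributions, which is computed from $\hat y$ by differentiation and linear algebra \cite{GKS24}.
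\end{IEEEproof}

\begin{rem}
For prescribed $R$ and levels, the conditions on $(\lambda,y)$ are algebraic PDEs and inequations, to which differential elimination applies \cite{Ritt}. Elimination alone says nothing about the type of the remaining equations for $\lambda$. This is what Theorem~\ref{t1} supplies. Algorithm~\ref{alg} still involves choices of branches and constants, and we make no claim about its complexity.
\end{rem}

\section{Examples}\label{s6}
\begin{exa}
For $\dot x^1=u^1$, $\dot x^2=x^3u^1$, $\dot x^3=u^2$, every reduction has two states and is SFL. Hence every function $\lambda(x)$ is a slope, cf.\ \cite{LR}. Terminal systems must therefore be excluded from Theorem~\ref{t1}.
\end{exa}

\begin{exa}
Consider the non-terminal system
\begin{align*}
 \dot r&=v^1, & \dot v^1&=u^1-\theta(v^2)^2/r,\\
 \dot\theta&=v^2/r, & \dot v^2&=u^2-v^1v^2/r,\\
 \dot c&=v^1u^2-v^2u^1.
\end{align*}
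Let $a_1(\theta),a_2(\theta)$ solve Airy's equation $a''=\theta a$ with $a_1a_2'-a_2a_1'=1$, and put $z_j=ra_j(\theta)$. Then
\[
 \ddot z_j=a_ju^1+a_j'u^2,\qquad \dot c=\dot z_1\ddot z_2-\dot z_2\ddot z_1.
\]
The pair $y=(z_1,\;c-\dot z_1\dot z_2+2z_2\ddot z_1)$ satisfies $y^2_{[1]}=2z_2y^1_{[3]}$. Hence it is a flat output with $R=(5,3)$ and $d=3$. Its slope $\lambda=-a_1'/a_1$ solves the Riccati equation $\lambda'=\lambda^2-\theta$. This is case a) of Theorem~\ref{t1}, with one constant of integration in rule~E).
\end{exa}

\section{Conclusion}
Near generic points, every analytic flat two-input system has a flat output that is constructible by ODEs, with no increase in order or differential difference. For $x$-flat control-affine systems, the same holds for the transformation of a prolongation into the GTF. It remains open whether case a) of Theorem~\ref{t1} always holds, and whether analyticity can be dropped.

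\appendices
\section{}\label{aA}
Proof of Lemma~\ref{l3}: We use induction on $d$, the case $d=0$ being void. Suppose that $\D\lambda\notin\Span{\D x}$, and put $w=u^1-\lambda u^2$. In this appendix, $\lambda$ and $w$ are held constant in brackets of vector fields on the state space of \eqref{aff}.

\emph{1) Case $w=w(x,\lambda)$.} Then $(\lambda,u^2)$ is a new input. Since $\lambda$ is determined by $\partial_{y_{[R-1]}}F_x$, it does not depend on $y_{[R]}$, and prolonging it lowers $d$. The prolonged system has the non-involutive input distribution $\Span{\partial_\lambda,\xi}$. By induction, its direction depends on its state only. This direction is not $\partial_\lambda$, since reducing along $\partial_\lambda$ raises $d$. So it has the form $\xi'=\xi+c\,\partial_\lambda$.

By Lemma~\ref{l2}, the input distribution and $[\xi',f+wg_1]$ lie in a $\xi'$-invariant distribution of rank at most four. It contains $\partial_\lambda,\xi,g_1,g_3$, and so equals $\Span{\partial_\lambda}+G^{(1)}$. Thus \eqref{plane} holds for all $\lambda$. Then $G^{(1)}$ is involutive and $f$-invariant, which forces $n=3$.

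\emph{2) Case $x,\lambda,w$ independent.} Let $D$ be the time derivative, $r=r_2-1$, $e_j=\partial/\partial y^2_{[j]}$ and $e_{-1}=0$, so that $[e_j,D]=e_{j-1}$. Call a function \emph{low} if all $e_j$ with $j>r$ annihilate it. For some $\rho\ne0$ we have
\[
 e_rx=\rho\,\xi,\qquad e_{r+1}u=\rho\,(\lambda,1).
\]
The functions $x,\rho,\lambda,w$ are low, whereas $u^2$ is not. The derivations $e=e_r/\rho$ and $\bar D=D-u^2e$ preserve low functions. On these, $[e,[e,\bar D]]$ lies in $\Span{e_r,e_{r-1}}=\Span{e,[e,\bar D]}$.

Put $\lambda_0=\bar D\lambda$, $\lambda_1=e\lambda$, $w_0=\bar Dw$ and $w_1=ew$. From $\bar Dx=f+wg_1$ we get $[e,\bar D]x=B+(w_1-\lambda_0)g_1$ with $B=[\xi,f]+wg_3$. A second bracket gives
\[
 [\xi,B]+\lambda_1[g_1,f]+(2w_1-\lambda_0)g_3\in G+\Span{B}.
\]
If $\beta=0$, then $G^{(1)}$ is non-involutive because $n\ge4$. So $[\xi,g_3]\notin G^{(1)}$, and this relation modulo $G^{(1)}$ expresses $w$ by $(x,\lambda)$, which is excluded. Hence $\beta\ne0$, so $B\notin G^{(1)}$, and
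\begin{equation}\label{rel}
 2w_1-\lambda_0=\Lambda_0(x,\lambda,w)+\Lambda_1(x,\lambda,w)\lambda_1.
\end{equation}

Let $u_{[k]}$ be the highest input derivative in $\lambda$. Since $x,\lambda,w,u^2$ are independent, $k\ge1$. From $e_{r+j}u_{[j]}=e_ru+jDe_{r+1}u$ we obtain
\[
 (1,-\lambda)\cdot e_{r+j}u_{[j]}=\rho S_j,\qquad S_j=w_1+u^2\lambda_1+j\dot\lambda.
\]
Consider a one-form with coefficients depending on $(x,u_{[0,k]})$ and with highest differential $\D u_{[j]}$, $j\ge1$. If it annihilates $e_{r+j+1}$, its top coefficient is a multiple of $(1,-\lambda)$. If it also annihilates $e_{r+j}$, then $S_j$ is a function of $(x,u_{[0,k]})$.

Applied to $\D\lambda$, this shows that $S=S_k$ is such a function. Then $S_j=S+(j-k)\dot\lambda$ is not, for $j\ne k$. The form $\D S$ annihilates all $e_i$ with $i\ge r+2$. Subtracting a multiple of $\D\lambda$ removes $\D u_{[k]}$ from it, and the remainder cannot have a highest differential $\D u_{[j]}$ with $j\ge2$. Consequently
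\[
 \D S\in\Span{\D x,\D\lambda,\D u,\D z},\qquad z=\dot u^1-\lambda\dot u^2.
\]
Modulo $\D x,\D\lambda,\D w,\D u^2$ we have $\D\dot\lambda\equiv\D\lambda_0+u^2\D\lambda_1$ and
\begin{align*}
 \D S&\equiv\D w_1+k\,\D\lambda_0+(k+1)u^2\D\lambda_1,\\
 \D z&\equiv\D w_0+u^2(\D w_1+\D\lambda_0)+(u^2)^2\D\lambda_1.
\end{align*}
The identity $\D S\wedge\D z\equiv0$ is polynomial in $u^2$ with low coefficients. Its quadratic term gives $(k\,\D w_1+\D\lambda_0)\wedge\D\lambda_1\equiv0$, while \eqref{rel} gives $2\D w_1-\D\lambda_0\equiv\Lambda_1\D\lambda_1$.

If $\D\lambda_1\not\equiv0$, then $\D w_1$ and $\D\lambda_0$ are multiples of $\D\lambda_1$, and $\D S\not\equiv0$. If $\D\lambda_1\equiv0$, then $\D S\equiv(k+\frac12)\D\dot\lambda$. In both cases $\dot\lambda$ is a function of $(x,\lambda,u,S)$. This is impossible, since $\dot\lambda$ depends on $u_{[k+1]}$.

\section{}\label{aB}
Proof of Theorem~\ref{t1}: We study the linearization of all equations satisfied by $\lambda$. Let $\delta:K\to\Omega_{K/\F}$ be the universal derivation into the K\"ahler differentials. Partial derivatives act on $\Omega_{K/\F}$ and commute with $\delta$ \cite{Joh}. As a module over $K[\partial_x]$, this space is generated by
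\[
 \sigma=\delta\lambda,
\]
and its dimension is the transcendence degree of $K$ over $\F$. Let $I$ be the annihilator of $\sigma$, and let $\operatorname{Char}\sigma$ be the set of covectors at which all principal symbols of $I$ vanish. If $\operatorname{Char}\sigma\subset\{0\}$, then a) holds.

We use Gabber's theorem \cite{Gab}: the radical of the ideal of principal symbols is closed under the Poisson bracket. By Jacobi's theorem on involutive first-order systems, each component of $\operatorname{Char}\sigma$ therefore has a generic point of the form $\D\psi$ in a differential field extension.

\subsection{The quadric equations}
If the reduction has planar velocity surfaces, then $\xi$ solves the linear equations \eqref{plane}. They do not hold on all of $G$ when $n\ge4$, so $\lambda\in\F$. We may thus assume that the surfaces are quadrics.

Put $X_1=[\xi,g_1]$ and $X_2=[\xi,f]$. The fields $\xi,g_1,X_1,X_2$ are independent, and
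\[
 [\xi,X_i]\equiv a_{i1}X_1+a_{i2}X_2+b_ig_1\pmod\xi.
\]
In homogeneous coordinates, the lines $s=\mathrm{const}$ of \eqref{red} are spanned by the two rows $(0,g_1)$, $(1,f)$ of a matrix $U(s)$, and $U''=aU'+bU$. The matrix $b-a'/2+a^2/4$ changes by conjugation under a change of spanning rows \cite{Wil}. It is scalar, because a ruling of a quadric is spanned by rows of the form $U_0+t(s)U_1$. Therefore
\begin{align}
 2\,\xi a_{12}&=a_{12}(a_{11}+a_{22}),\label{k1}\\
 2\,\xi(a_{11}-a_{22})&=4b_1+a_{11}^2-a_{22}^2.\label{k2}
\end{align}
Write $\mu=g_1\lambda$, and let $*$ stand for elements of $\F(\lambda)$. Note that $\delta*$ is a multiple of $\sigma$. From $X_1=g_3-\mu g_1$ we find
\begin{equation}\label{coef}
\begin{gathered}
 a_{11}=*-\mu,\qquad a_{12}=*,\\
 b_1=-g_3\lambda-\xi\mu+*\mu+*+a_{12}\,f\lambda.
\end{gathered}
\end{equation}
Modulo $G^{(1)}$, the field $[\xi,X_2]-(\xi\lambda)[g_1,f]$ has coefficients in $\F(\lambda)$.

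Suppose that $\beta$ is not injective. It then has rank one, $W=\Span{\xi,g_1,X_1,X_2}$, and $[\xi,W]\subset W$. This linear condition gives $\lambda\in\F$ unless $[G,W]\subset W$. In that event choose $g_1\in\ker\beta$. As the system is not terminal, $[g_1,g_3]\notin G^{(1)}$. So $W$ is the involutive closure of $G$, is $f$-invariant, and is the whole tangent space.

Moreover $a_{22}=*$ and $a_{12}=\alpha_0+\alpha_1\lambda$ with $\alpha_0,\alpha_1\in\F$, $\alpha_1\ne0$. If $a_{12}=0$, then $\lambda\in\F$. Otherwise, applying $\delta$ to \eqref{k1} and \eqref{k2} gives operators in $I$ with the principal symbols of $2\alpha_1\xi+a_{12}g_1$ and of the product $\xi g_1$. Hence a characteristic covector $\D\psi$ annihilates $G$ and vanishes. So a) holds.

From now on $\beta$ is injective. Then $n\ge5$, and the expression for $[\xi,X_2]$ gives
\begin{equation}\label{xil}
 \xi\lambda=*,\qquad a_{22}=*.
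\end{equation}

\subsection{A chain of Lagrangian codistributions}
Let $P_0$ be the given system. As long as the map $\beta$ of $P_{i-1}$ is injective, its reduction $Q_i$ along the direction of $y$ has quadric velocity surfaces. Let $q_i$ be the state of $Q_i$. Let $s_i,v_i$ label the lines of the two rulings, where $(q_i,s_i)$ is the state of $P_{i-1}$. Prolonging $v_i$ gives a control-affine system $P_i$ with $n$ states and a non-involutive input distribution $G_i$. Each step lowers $d(y)$. So there is a first $m\ge1$ for which the map $\beta$ of $P_m$ has a nonzero kernel vector $\xi_0$. It is not collinear with $\partial_{v_m}$, since a smooth quadric is not developable.

On the manifold
\[
 \mathcal S=\{(x,p):p\in G_0^\perp,\ p(g_3)\ne0\}
\]
put $\vartheta=p\cdot\D x$ and $H=p(f)$. For any reduction \eqref{red} we have $\vartheta=\pi\cdot\D q$, and $\pi\cdot g_1(q,s)=0$ can be solved for $s$. Thus $(q,\pi)$ are canonical coordinates on $\mathcal S$, and $H$ is a critical value of $\pi$ on the velocity surface. In this appendix $D$ denotes the Hamiltonian vector field of $H$. Then $Dq=\partial_\pi H$ is the critical point, and the integral curves of $D$ are the abnormal extremals. For a quadric, this description is symmetric in the two rulings. Hence all $P_i$ have the same triple $(\mathcal S,\vartheta,H)$.

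The points near which the $P_i$ were constructed need not lie on one extremal. We therefore work in a universal differential extension $E$ of $\F(p)$, with derivations $\partial_x,\partial_p$ \cite{Kol}. Choose $v_i$ as a projective parameter, so that $P_i$ is rational in $v_i$. On $\mathcal S$, too, $v_i$ is independent of $q_i$. Hence the finitely many functions used on $P_0,\ldots,P_m$ embed successively into $E$, with all their differential-algebraic relations preserved. Formally integrable systems have solutions in $E$.

For $1\le i\le m$ let $T_i=\Span{\D q_i}$. Define $T_0$ and $T_{m+1}$ likewise from the reductions of $P_0$ along $g_1$ and of $P_m$ along $\xi_0$. Each $T_i$ is integrable and is its own orthogonal for the Poisson pairing $\{\cdot,\cdot\}$ of one-forms. Moreover, $T_i\cap T_{i+1}=G_i^\perp$ is a hyperplane in both. Write $T_{[a,b]}=T_a\cap\cdots\cap T_b$, and let $D$ act on forms as the Lie derivative.

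For $\omega\in T_i$, $1\le i\le m$, we have
\[
 D\omega\equiv\omega(\partial_{s_i}\dot q_i)\,\D s_i+\omega(\partial_{v_i}\dot q_i)\,\D v_i\pmod{T_i}.
\]
The forms $\D s_i,\D v_i$ are independent modulo $T_i$, and their coefficients vanish exactly on $G_i^\perp$ and $G_{i-1}^\perp$, respectively. Therefore
\begin{equation}\label{iff}
 D\omega\in T_i\iff\omega\in T_{[i-1,i+1]}.
\end{equation}
Also, $\{\D s_i,\omega\}$ and $\{\D v_i,\omega\}$ vanish exactly on $G_{i-1}^\perp$ and $G_i^\perp$. So the symmetric form $\{D\omega,\omega'\}$ on $T_i$ has rank two and null cone $G_{i-1}^\perp\cup G_i^\perp$.

For $\omega\in G_i^\perp$, $0\le i\le m$, the form $D\omega$ is a combination of the state differentials of $P_i$. In terms of the vector fields of $P_i$,
\begin{equation}\label{adj}
 (D\omega)(v)=\omega([v,f+g_ju^j]),\qquad v\in G_i,
\end{equation}
where the extremal control $u$ is held constant in the bracket. For $i=m$ and $v=\xi_0$, the bracket lies in $G_m^{(1)}$. Since $D\vartheta=0$, it even lies in $G_m$. Thus $DG_m^\perp\subset T_{m+1}$. We extend the chain by the reflection $T_{m+1+j}=T_{m+1-j}$ and obtain
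\begin{equation}\label{shr}
 DT_{[a,b]}\subset T_{[a+1,b-1]},\qquad 0\le a\le b-2\le 2m.
\end{equation}

We need two consequences of strong accessibility.
\begin{enumerate}[label=(\roman*)]
\item A $D$-invariant subspace of $G_0^\perp$ contains no exact form $\D\psi\ne0$. Otherwise $G$ would annihilate all iterated Lie derivatives of $\psi$ along $f$.
\item If $\psi$ is independent of $p$ and $\D\psi\ne0$, then $D\psi\ne0$. Indeed, \eqref{adj} with $\omega=\vartheta$ determines the extremal controls of $P_0$. They are independent functions of $p$ because $\beta$ is injective. So $D\psi=0$ would give $f\psi=g_1\psi=g_2\psi=0$.
\end{enumerate}

\subsection{The key lemma}
Extend $\delta$ to the universal derivation $E\to\mathcal M=\Omega_{E/\F(p)}$. It acts on the coefficients of forms, commutes with $\D$ and $D$, and obeys the product rule for $\{\cdot,\cdot\}$. A \emph{test pair} $(Z,\mathcal N)$ consists of the following.
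\begin{itemize}
\item A subspace $Z\subset\Span{\D x}$, spanned by forms independent of $p$, one of which is an exact form $\D\psi\ne0$.
\item A quotient $\mathcal N$ of the differential module $\mathcal M$ in which $\sigma\ne0$. For every vector field $V$ not annihilated by $Z$, all nonzero polynomials in $V$ over $E$ must act injectively on $\mathcal N$.
\end{itemize}

\begin{lem}\label{l4}
For every test pair, $Z=\Span{\D\psi}$. This line is the same for all test pairs.
\end{lem}
\begin{IEEEproof}
We take all values of $\delta$ in $\mathcal N$. By (ii), $\mathcal N$ is torsion-free over $E[D]$. The kernel of $\delta$ is an algebraically closed differential subfield $E_0\subset E$. Call a subspace $T$ \emph{rigid} if $\delta T\subset T\otimes\mathcal N$, that is, if $T$ has a basis over $E_0$. Clearly $T_0$ is rigid. For $\alpha\in T_1\setminus T_0$ we have $(\delta\alpha)(\xi)=-\alpha(g_1)\sigma$, so
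\begin{equation}\label{non}
 \{\delta\alpha,\alpha\}\ne0.
\end{equation}
Such an $\alpha$ lies in no rigid $T_i$.

\emph{Step 1: If $1\le i\le m$ and $Z\not\subset T_i$, then $T_i$ is rigid.}
In the canonical coordinates $(q,\pi)$ of $Q_i$ put $X=\delta q\cdot\partial_q+\delta\pi\cdot\partial_\pi$. The derivation $\tilde\delta=\delta-X$ annihilates $q,\pi$ and commutes with $\partial_\pi$. Via the dual quadric, $H$ is an algebraic function of $\pi$ and of finitely many coefficients $a(q)$. We have $\partial_\pi\tilde\delta a=0$, and $Z$ does not annihilate all the fields $\partial_\pi$. Hence $\tilde\delta a=0$ and $\tilde\delta H=0$. Since $\delta H=0$, we get $XH=0$.

From $\delta\vartheta=0$ it follows that $X$ preserves $\vartheta$. So $X$ is Hamiltonian with generating function $\vartheta(X)$, and $XH=0$ means $D(\vartheta(X))=0$. Thus $\vartheta(X)=0$, $X=0$ and $\delta q=0$.

\emph{Step 2: A chain with rigid ends.}
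Let $J$ be the least index in $\{1,\ldots,m\}$ with $T_J$ rigid. If there is none, put $J=2m+2$, so that $T_J=T_0$. By \eqref{non}, $J\ge2$. We claim that
\begin{equation}\label{C}
 C:=T_{[0,J]}=T_{[0,J-1]}.
\end{equation}
This is clear for $J=2m+2$. For $J\le m$, the hyperplane $G_{J-1}^\perp$ is rigid, being a component of the null cone on $T_J$. Suppose $\alpha\in T_{[0,J-1]}\setminus T_J$. Then $\{\delta\alpha,\alpha\}=0$ because $T_0$ is rigid, and $\{\delta\alpha,\omega\}=-\{\alpha,\delta\omega\}=0$ for $\omega\in G_{J-1}^\perp$. So $T_{J-1}=G_{J-1}^\perp+\Span{\alpha}$ is rigid, contrary to the choice of $J$.

\emph{Step 3: $C$ is $D$-invariant.}
By \eqref{shr} and \eqref{C} it suffices to show $DC\subset T_0$. Suppose $\gamma\in C$ and $D\gamma\notin T_0$. By \eqref{non}, also $D\gamma\notin T_J$. Put $\gamma_k=D^k\gamma$ and $h=\lfloor J/2\rfloor$. Induction with \eqref{iff} and \eqref{shr} gives, for $1\le k\le h$,
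\[
 \gamma_k\in T_{[k,J-k]},\qquad\gamma_k\notin T_{k-1},\qquad\gamma_k\notin T_{J-k+1}.
\]
Thus a form in $T_{k-1}$ that is orthogonal to $\gamma_k$ lies in $T_k$, and likewise from the other end. So a form $\omega\in T_0\cap T_J$ orthogonal to $\gamma_1,\ldots,\gamma_h$ lies in $C$. Then $D^a\omega,\gamma_b\in T_h$ for $a,b\le h$, and by the product rule $\omega$ is orthogonal to $\gamma_0,\ldots,\gamma_{2h}$.

Now $\eta=\delta\gamma$ lies in $(T_0\cap T_J)\otimes\mathcal N$. Put $\theta_k=\{\eta,\gamma_k\}$. Then $\theta_0=0$, and by the preceding paragraph $\theta_{h+1},\ldots,\theta_{2h}$ are $E$-linear combinations of $\theta_1,\ldots,\theta_h$. Let $z$ denote the shift $\theta_k\mapsto\theta_{k+1}$, so that $\{D^a\eta,\gamma_b\}=(D-z)^az^b\theta_0$. Applying $\delta$ to $\{\gamma_a,\gamma_{a+1}\}=0$ yields
\begin{equation}\label{pade}
 z^a(D-z)^a(D-2z)\theta_0=0,\qquad 0\le a<h.
\end{equation}

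We show that $\theta_0,\ldots,\theta_{2h}$ vanish. They generate a torsion-free, hence free, $E[D]$-module. If it is nonzero, project onto one coordinate, so that the $\theta_k$ become polynomials in $D$, not all zero. Let $\kappa=\max_k(\deg\theta_k-k)$, and let $L(z^k)$ be the coefficient of $D^{\kappa+k}$ in $\theta_k$. Then $L(z^k)=0$ for $k>h$, so $L$ is a nonzero linear functional on $E[z]/(z^{h+1})$. It annihilates $1$ and, by \eqref{pade}, the polynomials
\[
 B_a=z^a(1-z)^a(1-2z),\qquad a<h.
\]
But $B_0,\ldots,B_h$ is a basis, and $1-2z=\sqrt{1-4z(1-z)}$ gives
\[
 1\equiv\sum_{a=0}^h\binom{2a}{a}B_a\pmod{z^{h+1}}.
\]
Hence $L=0$, a contradiction. So the $\theta_k$ vanish, and $\{\delta\gamma_1,\gamma_1\}=D\theta_1-\theta_2=0$. This contradicts \eqref{non}.

\emph{Step 4: $Z\subset T_0$.}
By \eqref{adj} and the injectivity of $\beta$, a $D$-invariant subspace of $G_0^\perp$ has dimension at most $n-4$. Since $\dim T_{[0,2]}=n-3$, Step~3 gives $J\ge3$ and $m\ge2$. By Step~1, $Z\subset T_1\cap T_2$.

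It remains to show that $Z$ annihilates $g_1$. If $\mu=*$, then $g_1\sigma\in E\sigma$, and this follows from the definition of a test pair. If $a_{12}\ne0$, then \eqref{k1}, \eqref{coef} and \eqref{xil} give $\mu=*$. So let $a_{12}=0$. By \eqref{xil},
\[
 \xi\mu=g_1(\xi\lambda)+X_1\lambda=g_3\lambda-\mu^2+*\mu+*,
\]
and \eqref{k2} becomes $g_3\lambda=\frac12\mu^2+*\mu+*$. Applying $\delta$ shows that $Z$ annihilates
\begin{equation}\label{v1}
 g_3-(\mu+*)g_1.
\end{equation}

Since $a_{12}=0$, the directions $g_1(q,s)$ of the first ruling stay in a plane. So the velocity surface of $Q_1$ is a paraboloid
\[
 \mathbf o+v_1\mathbf a+t\,\mathbf b+v_1t\,\mathbf c,\qquad t=t(q,s),
\]
for a suitable parameter $v_1$. Here $g_1=\rho(\mathbf a+t\mathbf c)$ and $f\equiv\mathbf o+t\mathbf b\pmod{g_1}$. With primes denoting $\partial_s$, this gives $a_{11}=2\rho'/\rho+t''/t'$ and $a_{22}=t''/t'$. Thus $\mathbf c$ is, modulo $\xi$, a multiple of
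\begin{equation}\label{v2}
 X_1-\tfrac12(a_{11}-a_{22})g_1=g_3-(\tfrac12\mu+*)g_1.
\end{equation}
A form in $T_1\cap T_2$ annihilates $\mathbf b+v_1\mathbf c$, and $v_1$ depends on $p$. Hence $Z$ annihilates $\mathbf c$. Comparing \eqref{v1} and \eqref{v2}, either $Z$ annihilates $g_1$ or $\mu=*$, as required.

By Step~1 we now have $Z\subset T_{[0,\min(J-1,m)]}$. By (i) and Step~3, $\D\psi\notin C$. In view of \eqref{C}, this forces $J=2m+2$ and
\begin{equation}\label{end}
 Z\subset T_{[0,m]}=C\oplus\Span{\D\psi},\qquad C=T_{[0,m+1]}.
\end{equation}

\emph{Step 5: $C=\Span{\vartheta}$.}
Clearly $\vartheta\in C$. Let $b$ be the least index with $T_{[b,m+1]}\ne C$, choose $\phi_0\in T_{[b,m+1]}\setminus C$, and put $N=m+2-b$. By \eqref{iff} and \eqref{shr},
\[
 \phi_k=D^k\phi_0\in T_{[b+k,m+1]}\setminus T_{b+k-1},\qquad k<N.
\]
Consecutive spaces $T_{[i,m+1]}$ differ in dimension by at most one. So the $\phi_k$ form a basis of $T_{m+1}/C$, and $N\ge3$ because $\dim C\le n-4$. Put $\psi_k=D^k\D\psi$. As $\psi_0\in T_m\setminus T_{m+1}$, the pairing $\{\psi_j,\phi_k\}$ vanishes for $j+k<N-1$ and is nonzero for $j+k=N-1$. Hence $\phi_k,\psi_k$, $k<N$, form a basis of the $2N$-dimensional symplectic space $\mathcal V=(\sum_iT_i)/C$.

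The space $C$ has a basis of forms $\omega$ with $D\omega=0$. For such a form define $A\alpha=\alpha^\sharp\lrcorner\,\D\omega$, where $\alpha^\sharp$ is the vector field associated with $\alpha$ by the Poisson pairing. The map $A$ commutes with $D$ and satisfies $\{A\alpha,\alpha'\}=\{\alpha,A\alpha'\}$. It preserves each $T_i$, because $T_i$ is integrable, Lagrangian and contains $\omega$.

On $\mathcal V$ we therefore have $A\phi_0=a\phi_0$ and $A\psi_0=a'\psi_0$. Applying $D$ shows that $A$ is triangular in the above basis, with diagonal entries $a$ and $a'$. The pairing of $\psi_0$ with $\phi_{N-1}$ gives $a=a'$. Since $A$ commutes with $D$, its trace $2Na$ is annihilated by $D$. So $Da=0$, and $A=a\cdot\mathrm{id}$ on $\mathcal V$.

Thus, for every $\omega\in C$, the form $\D\omega$ is a multiple of $\D\vartheta$ modulo $C$. This means that $C=C'\oplus\Span{\vartheta}$ with
\[
 C'=\{\omega\in C:\D\omega\equiv0\bmod C\}.
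\]
For $\omega\in C'$ write $\D\omega\equiv\alpha\wedge\vartheta\pmod{C'}$. Differentiation gives $\alpha\wedge\D\vartheta\equiv0\pmod C$. Since $\D\vartheta$ has rank $2N\ge4$ modulo $C$, we get $\alpha\in C$. So $C'$ is integrable, and $C'=0$ by (i).

By \eqref{end}, $T_{[0,m]}=\Span{\vartheta,\D\psi}$. The form $\vartheta$ has $n-2\ge3$ free components, so it lies in no plane independent of $p$. Hence $\Span{\D\psi}$ is the only line in $T_{[0,m]}$ that is independent of $p$. The space $T_{[0,m]}$ does not depend on the test pair, which proves the lemma.
\end{IEEEproof}

\subsection{Conclusion of the proof}
Suppose that a) fails, and let $\D\psi\ne0$ be a generic point of a component of $\operatorname{Char}\sigma$, with $\psi\in E$ independent of $p$. Let $\mathcal M_0$ consist of the elements of $\mathcal M$ that are annihilated by an operator whose principal symbol is nonzero at $\D\psi$. The characteristic variety of an extension of two modules is the union of their characteristic varieties. Hence $\mathcal M_0$ is a submodule, and all such operators are injective on $\mathcal M/\mathcal M_0$. Moreover $\sigma\notin\mathcal M_0$, so we obtain a test pair with $Z=\Span{\D\psi}$.

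By Lemma~\ref{l4}, $\operatorname{Char}\sigma$ is the single line $\Span{\D\psi}$, which is therefore defined over $K$. After renumbering, $(\psi,x^2,\ldots,x^n)$ are coordinates. Their coordinate fields are $\partial_\psi$ and $Y_i=\partial_{x^i}+c_i\partial_{x^1}$ with $c_i\in K$.

A single characteristic does not yet exclude equations of heat type. To do so we vary the filtration, as in \cite{Lau}. Extend $I$ to $K\langle\psi\rangle$. Give $\partial_\psi$ the weight $\rho\ge1$ and the fields $Y_i,\partial_p$ the weight one. Let $(\tau,\chi)$ be the symbols of $(\partial_\psi,Y)$, and let $\operatorname{Char}_\rho$ be the zero set of the weighted principal symbols of $I$. The ideal $I$ has a finite universal Gr\"obner basis, whose weighted symbols generate those of $I$ for every $\rho$. (The usual proof by Dickson's lemma applies, see \cite{SST}.)

The condition $\operatorname{Char}_\rho\subset\{\chi=0\}$ holds for $\rho=1$. It says that a power of each $\chi_i$ is the symbol of an element of $I$, so it is open in $\rho$. Suppose that it fails somewhere, and let $\rho>1$ be the least such value. Take $(\tau,\chi)\in\operatorname{Char}_\rho$ with $\chi\ne0$, independent of $p$. For slightly smaller weights, the symbol of each basis element is the part of its $\rho$-symbol of lowest degree in $\tau$. A point $(0,\chi)$ would annihilate these parts too. Hence $\tau\ne0$.

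Put $Z=\Span{\D\psi,\sum_i\chi_i\D x^i}$. A vector field $V$ has weighted symbol $(V\psi)\tau$ at this point if $V\psi\ne0$, and $\sum_i\chi_iVx^i$ otherwise. This symbol is nonzero whenever $Z$ does not annihilate $V$. Defining $\mathcal M_0$ with weighted symbols at $(\tau,\chi)$ thus gives a test pair with $\dim Z=2$, contrary to Lemma~\ref{l4}.

So the condition holds for all $\rho$. For large $\rho$, the symbol of a basis element that involves $\partial_\psi$ is divisible by $\tau$. Hence $I$ contains operators in $Y$ alone whose symbols vanish simultaneously only at $\chi=0$. The iterated $Y$-derivatives of $\sigma$ therefore span a finite-dimensional space. As $\partial_\psi$ commutes with the $Y_i$, the same is true of every element of $\Omega_{K/\F}$. Finally,
\begin{equation}\label{dY}
 \delta(Y_ia)=Y_i\delta a+(\partial_{x^1}a)\,\delta c_i,\qquad a\in K.
\end{equation}
So the $c_i$ and any finite subset of $K$ generate, with their iterated $Y$-derivatives, a field of finite transcendence degree over $\F$. This field is generated by the given elements, a transcendence basis and the first $Y$-derivatives of that basis. This proves b).

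\section{}\label{aC}
Proof of Theorem~\ref{t2}: It suffices to find $\hat y$ near one point of an arbitrary open subset of the domain of $y$. We use lexicographic induction on $(d(y),n)$ and follow Algorithm~\ref{alg}. Suppose that a constructible prolongation or reduction follows the direction of $y$. By Lemmas~\ref{l1} and \ref{l2}, the two inequalities for the new system then imply those for the old one.

We use one fact about single-input systems, cf.\ \cite{CLM}: a strongly accessible single-input subsystem of a flat system is SFL. Indeed, differentiating with respect to a highest derivative of $y$ shows that its velocity curves are lines. Straightening out their direction gives a subsystem of the same kind with one state less. Repetition yields a triangular, hence linearizable, form.

\emph{Rule A).} The linearizing output has $d=0$. It also has minimal level, since functions of smaller level depend only on the longer chain of the Brunovsk\'y form.

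\emph{Rule B).} The direction of $y$ is a ruling, and hence a zero of a nonzero component of the second fundamental form of the velocity surface. So it is constructible, and so is an input that is constant along it. Prolong this input and use induction.

\emph{Rule C).} Straightening out $G$ gives $\dot q=k(q,s)$, $\dot s=u$ with $\dim s=2$. If $\operatorname{rank}\partial_sk\le1$, the system is SFL by the single-input fact. Otherwise it is the total prolongation of the $q$-subsystem, and induction applies.

\emph{Rule D).} Here $d(y)\ge1$ and $\operatorname{rank}W\le4$. In each of the following cases $\hat y$ is a function of $x$, so $\ell(\hat y)\le0$. A function of negative level depends on $x$ only and is annihilated by $G$.

If $\operatorname{rank}W=3$, then $W$ is involutive and $f$-invariant, so $n=3$. The state of the reduction is a flat output with $d=1$. Since $G$ is bracket generating, $\ell(y)\ge0$.

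If $\operatorname{rank}W=4$ and $G^{(1)}$ is non-involutive, then $W$ is the involutive closure of $G$ and is $f$-invariant. So $n=4$ and $\ell(y)\ge0$. The reduction along $\xi_0$ is control-affine with three states, and hence SFL or of the previous kind. Thus $d(\hat y)\le2$. If $d(y)=1$, the direction of $y$ satisfies \eqref{plane} and equals that of $\xi_0$, so $d(\hat y)=1$.

If $\operatorname{rank}W=4$ and $G^{(1)}$ is involutive, let $q$ be first integrals of $G^{(1)}$. The Jacobi identity gives $[G^{(1)},W]\subset W$ and $[G^{(1)},f]\subset W$. Therefore $\dot q=a(q)+b(q)h(x)$ with a scalar function $h$, and $\xi_0h=0$. This single-input system is SFL. The reduction along $\xi_0$ has a state $(q,h,\tilde h)$ with $\dot h,\dot{\tilde h}$ free, so it is SFL and $d(\hat y)=1$. Two functions of $q$ cannot form a flat output, so $\ell(y)\ge0$.

\emph{Rule E).} In case a) of Theorem~\ref{t1}, $K=\F(a)$ for a finite tuple $a$. It satisfies equations $\partial_{x^i}a=\Phi_i(x,a)$ with constructible right-hand sides. Successive integration along the coordinate lines shows that $\lambda$ is constructible. Reduce and use induction.

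In case b) we first replace $\lambda$. For any order $k$ and a generic point $x_0$, we find a constructible $\hat\lambda$ that has the same $k$-jet at $x_0$ and satisfies all algebraic PDEs over $\F$ satisfied by $\lambda$.

Choose a $Y$-stable field $\F(a)$, where the finite tuple $a$ includes $\lambda$ and the $c_i$. The fields $K_j=\F(a,\partial_{x^1}a,\ldots,\partial_{x^1}^ja)$ are $Y$-stable and exhaust $K$. The relations among the $x^1$-derivatives of $a$ form a prime ordinary differential ideal. Take a characteristic set for an orderly ranking \cite{Ritt}, and choose $x_0$ where its initials, its separants and all denominators involved are nonzero. On the $x^1$-line through $x_0$, this set is a regular system of ODEs and implicit equations, in which some components of $a$ may be free. Replace the free components by Taylor polynomials of high degree, and solve for the others with the original initial values. This gives a constructible curve.

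The curve lifts to the manifolds $\mathcal J_j$ defined by the relations among the generators of $K_j$. On these, the $Y_i$ are commuting vector fields transverse to the curve. Their flows sweep out the graph of a constructible function $\hat a(x)$, together with its lifts. For $h\in K_j$, consider on $\mathcal J_{j+1}$ the contact form $\omega_h=\D h-\sum_i(\partial_{x^i}h)\D x^i$. It vanishes on the curve and on the $Y_i$. As in \eqref{dY}, its Lie derivative along $Y_i$ is $\omega_{Y_ih}-(\partial_{x^1}h)\omega_{c_i}$. So all contact forms vanish on the lifted graphs. The component $\hat\lambda$ of $\hat a$ corresponding to $\lambda$ is as required.

It remains to see that $\hat\lambda$ is a slope. Take a characteristic set of the prime differential ideal of $(\lambda,y)$ over $\F(u,\ldots,u_{[\nu]})$, for a ranking that places $y$ above $\lambda$ and is an orderly Riquier ranking in each block. Choose $k$ large and the base point generic for this set as well. After substituting $\hat\lambda$, the equations without $y$ hold, and the others form a passive system that can be solved for its leading derivatives. By Riquier's theorem \cite{Ritt}, such a system has an analytic solution for any analytic initial data. Using those of $y$, we obtain $\tilde y$ such that $(\hat\lambda,\tilde y)$ satisfies all equations of $(\lambda,y)$ and has the same jet of any prescribed finite order.

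Being a flat output with given $R$, levels and slope is expressed by the vanishing and non-vanishing of finitely many differential polynomials formed from Jacobian minors. Hence $\tilde y$ is a flat output with the same $d$ and $\ell$ as $y$, and with the constructible slope $\hat\lambda$. Reduce along it and apply the induction hypothesis to $\tilde y$.

\begin{thebibliography}{99}
\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: Introductory theory and examples,'' \emph{Int. J. Control}, vol.~61, 1995.
\bibitem{Lev} J.~L\'evine, ``On necessary and sufficient conditions for differential flatness,'' \emph{Appl. Algebra Engrg. Comm. Comput.}, vol.~22, 2011.
\bibitem{JR} B.~Jakubczyk and W.~Respondek, ``On linearization of control systems,'' \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, vol.~28, 1980.
\bibitem{MR} P.~Martin and P.~Rouchon, ``Feedback linearization and driftless systems,'' \emph{Math. Control Signals Systems}, vol.~7, 1994.
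\bibitem{LR} S.-J. Li and W.~Respondek, ``Flat outputs of two-input driftless control systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~18, 2012.
\bibitem{NR} F.~Nicolau and W.~Respondek, ``Flatness of multi-input control-affine systems linearizable via one-fold prolongation,'' \emph{SIAM J. Control Optim.}, vol.~55, 2017.
\bibitem{GKS23} C.~Gst\"ottner, B.~Kolar, and M.~Sch\"oberl, ``Necessary and sufficient conditions for the linearisability of two-input systems by a two-dimensional endogenous dynamic feedback,'' \emph{Int. J. Control}, vol.~96, 2023.
\bibitem{GKS22} ------, ``A structurally flat triangular form based on the extended chained form,'' \emph{Int. J. Control}, vol.~95, 2022.
\bibitem{Pom} J.-B. Pomet, ``On dynamic feedback linearization of four-dimensional affine control systems with two inputs,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~2, 1997.
\bibitem{AP} D.~Avanessoff and J.-B. Pomet, ``Flatness and Monge parameterization of two-input systems, control-affine with 4 states or general with 3 states,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~13, 2007.
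\bibitem{NRL} F.~Nicolau, W.~Respondek, and S.~Li, ``Dynamic feedback linearization of two-input control systems via successive one-fold prolongations,'' arXiv:2505.06677, 2025.
\bibitem{HGS} G.~Hartl, C.~Gst\"ottner, and M.~Sch\"oberl, ``On triangular forms for $x$-flat control-affine systems with two inputs,'' arXiv:2505.15562, 2025.
\bibitem{GKS24} C.~Gst\"ottner, B.~Kolar, and M.~Sch\"oberl, ``A triangular normal form for x-flat control-affine two-input systems,'' in \emph{Proc. MMAR}, 2024.
\bibitem{Har} G.~Hartl, ``Structural properties and control of flat systems: Quasi-static feedback linearization and triangular forms,'' Dissertation, Johannes Kepler University Linz, 2026, arXiv:2612.43368.
\bibitem{Rou} P.~Rouchon, ``Necessary condition and genericity of dynamic feedback linearization,'' \emph{J. Math. Systems Estim. Control}, vol.~4, 1994.
\bibitem{Slu} W.~M. Sluis, ``A necessary condition for dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol.~21, 1993.
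\bibitem{AZ} A.~Agrachev and I.~Zelenko, ``Geometry of Jacobi curves I,'' \emph{J. Dynam. Control Systems}, vol.~8, 2002.
\bibitem{Kru} B.~Kruglikov, ``Lie theorem via rank 2 distributions (integration of PDE of class $\omega=1$),'' \emph{J. Nonlinear Math. Phys.}, vol.~19, 2012.
\bibitem{Ritt} J.~F. Ritt, \emph{Differential Algebra}. AMS, 1950.
\bibitem{Joh} J.~Johnson, ``K\"ahler differentials and differential algebra,'' \emph{Ann. of Math.}, vol.~89, 1969.
\bibitem{Gab} O.~Gabber, ``The integrability of the characteristic variety,'' \emph{Amer. J. Math.}, vol.~103, 1981.
\bibitem{Wil} E.~J. Wilczynski, \emph{Projective Differential Geometry of Curves and Ruled Surfaces}. Teubner, 1906.
\bibitem{Kol} E.~R. Kolchin, \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.
\bibitem{Lau} Y.~Laurent, ``Polygone de Newton et $b$-fonctions pour les modules microdiff\'erentiels,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~20, 1987.
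\bibitem{SST} M.~Saito, B.~Sturmfels, and N.~Takayama, \emph{Gr\"obner Deformations of Hypergeometric Differential Equations}. Springer, 2000.
\bibitem{CLM} B.~Charlet, J.~L\'evine, and R.~Marino, ``On dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol.~13, 1989.
\end{thebibliography}
\end{document}
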